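# Optimal Power Flow Pursuit: Sharp Tracking Errors for Coordinate Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-time optimal power flow leads to minimizing, over a box, a polynomial whose values change by at most $e$ per period. Under a local proximal Polyak–Łojasiewicz (PL) inequality with constant $\sigma$, Liu, Bellon, Simonetto, Takáč, and Mareček bounded the tracking error of randomized coordinate descent by $2edL/\sigma$, where $d$ is the dimension and $L$ the coordinate-wise Lipschitz constant. We show that the worst-case error of their algorithm is of order $e^2d^2L^2/\sigma^3$. We then give an algorithm with error $O(e^2d^2L/\sigma^2)$ that also changes one coordinate per period and never leaves a neighborhood of the solutions. No method that changes one coordinate per period has a better worst-case order, even if it knows the future data. Under a Kurdyka–Łojasiewicz (KL) inequality with exponent $\theta$, the error is $O((e^2d^2L/\sigma^2)^{1/(4\theta-1)})$, which is optimal for $\theta=1/2,3/4,5/6,\dots$. Finally, we verify the hypotheses for regular alternating-current optimal power flows and bound the work per period.

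**Index Terms:** Time-varying optimization, coordinate descent, polynomial optimization, optimal power flow.

## I. Introduction

Wind and solar generation can move the operating point of a grid within seconds. The alternating-current optimal power flow (ACOPF) problem is non-convex, and its data may change before a solver has finished. A natural response is to make one cheap update per sampling period and to ask how closely the iterates follow the moving optimum.

Liu et al. [1], extending [2], analyzed such a scheme. They apply one randomized coordinate step per period to a polynomial Lagrangian $\mathcal L^k$ in $d$ variables. They assume a local proximal PL inequality, a drift bound $|\mathcal L^{k+1}-\mathcal L^k|\le e$, and that the iterates $\xi^k$ remain near the minimizer. Their main result [1, Theorem V.5] is

$$\limsup_{k\to\infty}\mathbb E[\mathcal L^k(\xi^k)-\mathcal L^{*,k}]\le \frac{2edL}{\sigma}.\tag{1}$$

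We improve on (1) in three ways. First, for the same algorithm, the right-hand side can be replaced by a multiple of its square (Theorem V.7). Second, another algorithm gains a further factor $L/\sigma$ without any convexity. Its iterates provably stay near the solutions, and its analysis covers every KL exponent in $[1/2,1)$ (Theorem V.9). Third, we prove matching lower bounds (Theorem VII.1).

For ACOPF on $N$ buses of degree at most $p$, the second algorithm can be run with $O(p^2+p\log N)$ floating-point operations (flops) per period. The count in [1] is $O(Np)$.

*Remark 1.* As in [1], the results are local. They improve on (1) when $e$ is small. Optimality refers to methods whose output changes in one coordinate per period. On general non-convex instances, our second algorithm may take several internal coordinate steps per period; Section VI accounts for this work.

## II. The Problem

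Consider a network of $N$ buses, each adjacent to at most $p$ others, with one reference voltage fixed. The ACOPF of [1] minimizes a separable quadratic cost of the generator injections. Its constraints are power balance and bounds on active power, squared voltage magnitudes, and squared apparent power. In rectangular voltage coordinates, all of these have degree at most two. With a slack variable for each inequality, the problem at time $k$ reads

$$\min_y\ \phi(y)\quad\text{s.t.}\quad F(y)=\pi^k,\qquad y_i\ge0\ \ (i\in I).\tag{2}$$

Here $\phi$ and $F$ are quadratic, and $\pi^k$ collects the loads and limits. We write $J(y)$ for the Jacobian of $F$.

### A. A Perspective on the Problem

The approach of [1] minimizes a quartic augmented Lagrangian over a box, jointly in the primal variables and the multipliers. The choice of this function needs care. In the one displayed in [1], the reactive-power variable $g_i$ and its multiplier $\lambda_i^g$ are unconstrained, and the Hessian in these two variables has determinant $-1$ everywhere. That function therefore has no local minimizer.

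We accordingly read (1) as a theorem about time-varying polynomials on a box, and improve it in that generality. For ACOPF we put $\xi=(y,\lambda,\nu)$, with $\nu\in\mathbb R^I$ padded by zeros where needed, and use

$$\begin{aligned}\mathcal L^k(\xi)={}&\phi(y)+\lambda^T(F(y)-\pi^k)+\frac\mu2\|F(y)-\pi^k\|^2\\&+\frac\mu2\sum_{i\in I}\nu_i^2y_i^2+\frac\eta2\|\nabla\phi(y)+J(y)^T\lambda-\nu\|^2\end{aligned}\tag{3}$$

on the box $\{y_i\ge0,\ i\in I\}$. This is an exact augmented Lagrangian of the type introduced by Di Pillo and Grippo [4]; see also [5]. It still has degree four, and Theorem V.10 shows that it satisfies our hypotheses at regular solutions.

## III. Time-Varying Optimization: An Inventory of Bounds and Approaches

Table I lists the closest results. The hypotheses differ from row to row.

**Table I.** Asymptotic gap in the objective.

| Costs | Method | Gap |
|---|---|---|
| Proximal PL | One coordinate step [1] | $2edL/\sigma$ |
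| Proximal PL | Proximal gradient [6] | $O(e)$ |
| PL, unconstrained, smooth in time | Prediction–correction [7], [8] | Second order in the sampling period |
| Convex | Accelerated proximal gradient [9] | $O(e^{2/3})$ |
| Polynomial, proximal PL | Algorithm 1 | $\Theta(e^2d^2L^2/\sigma^3)$ |
| Polynomial, proximal KL | Algorithm 2 | $O((e^2d^2L/\sigma^2)^{1/(4\theta-1)})$ |

### A. Path-following for Convex Costs

Madden, Becker, and Dall'Anese [10] give upper and lower tracking bounds for first-order methods under strong convexity. Kamijima, Marumo, and Takeda [9] treat merely convex costs. Lin, Shames, and Nešić [11] bound the regret of online coordinate descent. Our lower bound places no restriction on the information available to the method. It uses only the way in which the output moves.

### B. Path-following by Primal–Dual Methods

Tang et al. [12] and Vaquero and Cortés [13] track Karush–Kuhn–Tucker (KKT) points of non-convex programs. They use full gradients of a regularized Lagrangian, and regularization displaces the saddle point. The function (3) introduces no such displacement.

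### C. Path-following under the PL Inequality

The static theory in the form we use is due to Karimi, Nutini, and Schmidt [3]. Under a bound on the drift of the values, the estimates in [1] and [6] are linear in $e$. Second-order gaps are obtained in [7] and [8], and higher orders in [8] along smooth trajectories. These results use full gradients, no constraints, and smoothness in time. We allow constraints and assume no smoothness in time. Instead we use the polynomial structure, which the tracking analysis of [1] invokes only to obtain $L$.

## IV. Two Approaches Elaborated: Randomized and Planned Coordinate Descent

Let $\mathcal Y=Y_1\times\dots\times Y_d$ be a product of closed intervals of positive, possibly infinite, length. Let each $\mathcal L^k$ be a polynomial of degree at most $q$. For $\xi\in\mathcal Y$, put

$$\Delta_i^k(\xi)=\max_{\alpha:\ \xi_i+\alpha\in Y_i}\Big[-\alpha\nabla_i\mathcal L^k(\xi)-\frac L2\alpha^2\Big],\qquad \Delta^k=\sum_{i=1}^d\Delta_i^k.\tag{4}$$

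A *coordinate step* replaces $\xi$ by $\xi+\alpha\mathbf e_i$, where $\alpha$ is the maximizer in (4). Since $0$ is feasible, first-order optimality gives

$$\alpha\nabla_i\mathcal L^k(\xi)\le-L\alpha^2,\qquad\text{and hence}\qquad \Delta_i^k(\xi)\ge L\alpha^2/2.\tag{5}$$

**Algorithm 1** (from [1]). At time $k$, draw $i$ uniformly from $\{1,\dots,d\}$. Obtain $\xi^{k+1}$ from $\xi^k$ by a coordinate step for $\mathcal L^k$ in direction $i$.

The second algorithm computes a long descent path and outputs a shorter path with the same endpoints.

**Algorithm 2.** Given $\xi^0$ and an integer $b\ge1$, set $m=db$, $n=db^2$, $T=12m$, and $\bar x_0=\xi^0$. Hold the output at $\xi^0$ up to time $T$. For $j=0,1,\dots$:

1. *Plan.* From $x^0=\bar x_j$, take $n$ coordinate steps for $\mathcal L^{jT}$, each in a direction with largest $\Delta_i^{jT}$. Call the points $x^0,\dots,x^n$, and set $\bar x_{j+1}=x^n$.
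2. *Shorten.* Construct a list $z^0=x^0,z^1,\dots,z^M=x^n$ as described below.
3. *Replay.* Draw $D$ uniformly from $\{1,\dots,6m\}$, independently of the list. For $0\le s\le T$, output $\xi^{(j+1)T+s}=z^{\min\{M,(s-D)_+\}}$.

Steps 1 and 2 are computed between times $jT$ and $(j+1)T$, while the previous list is being replayed. The selection rule in Step 1 is the Gauss–Southwell-$q$ rule; see [14].

To shorten the plan, let $\alpha_1,\dots,\alpha_n$ be its steps and put $h=\sum_t|\alpha_t|/m$. If $h=0$, take $M=0$. Otherwise, for each $i$, choose a grid $c_i+h_i\mathbb Z$ with $h/2\le h_i\le h$ that contains the finite endpoints of $Y_i$. Write $x_i^t=c_i+h_i(A_i^t-B_i^t)$ with $B_i^0=0$, where $A_i^t$ accumulates the increases of coordinate $i$ and $B_i^t$ its decreases. Draw independent uniform $\omega_i\in[0,1)$ and set

$$\hat x_i^t=c_i+h_i\big(\lfloor A_i^t+\omega_i\rfloor-\lfloor B_i^t+\omega_i\rfloor\big).\tag{6}$$

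The list passes from $x^0$ to $\hat x^0$ one coordinate at a time. It then visits, in order, each $\hat x^t$ that differs from $\hat x^{t-1}$. Finally it passes from $\hat x^n$ to $x^n$ one coordinate at a time. Consecutive entries thus differ in at most one coordinate.

Rounding with a threshold that is shared over time is a standard device in online algorithms; see, e.g., [15]. Here it compresses $n$ descent steps into $O(\sqrt{nd})$ changes.

## V. Tracking Errors and Convergence Rates

Let $S_k\subset\mathcal Y$ be the nonempty closed sets of solutions to be tracked, and let
$$U_k(\rho)=\{\xi\in\mathcal Y:\operatorname{dist}(\xi,S_k)\le\rho\}.$$
The following assumptions hold for all $k$, with fixed $r,L,\sigma,e>0$ and $\theta\in[1/2,1)$.

**Assumption V.1** (Local proximal KL inequality). *Every point of $S_k$ minimizes $\mathcal L^k$ over $U_k(r)$, with value $\mathcal L^{*,k}$. On $U_k(r)$, the gap $G_k=\mathcal L^k-\mathcal L^{*,k}$ satisfies $\partial_i^2G_k\le L$ for all $i$, and*
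$$L\Delta^k\ge\sigma G_k^{2\theta}.\tag{7}$$

**Assumption V.2** (Bounded drift). *We have $|\mathcal L^{k+1}-\mathcal L^k|\le e$ on $U_k(r)$, and $S_k\subset U_{k+1}(r/4)$.*

For $\theta=1/2$ and singletons $S_k$, inequality (7) is the PL inequality of [1]. The drift bound is imposed there on all of $\mathcal Y$. We have made explicit that $S_k$ minimizes over its neighborhood and does not jump. Conditions of this kind are implicit in [1], where $|\mathcal L^{*,k}-\mathcal L^{*,k-1}|$ is bounded by $e$.

We call $(S_k)$ *complete* if $G_k>0$ on $U_k(r)\setminus S_k$ for all $k$. This allows both isolated minimizers and continua of minimizers.

Two immediate consequences of the assumptions are $U_k(\rho)\subset U_{k+1}(\rho+r/4)$ and, along coordinate segments in $U_k(r)$,
$$G_k(\xi+\alpha\mathbf e_i)\le G_k(\xi)+\alpha\nabla_iG_k(\xi)+L\alpha^2/2.\tag{8}$$

Define
$$\kappa=\frac{dL}\sigma,\qquad w=\min\{r,|Y_1|,\dots,|Y_d|\},\qquad a=\frac{4q^2e}{w\sqrt\sigma},\qquad \varphi(t)=\frac{t^{1-\theta}}{(1-\theta)\sqrt{2\sigma}}.$$
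Let $a_\theta=a$ if $\theta=1/2$, and $a_\theta=a+a/(1-\theta)$ otherwise. We first show that a small drift of the values forces a comparably small drift of the gradient.

**Lemma V.3.** *On $U_k(r/2)$, we have $\|\nabla\mathcal L^{k+1}-\nabla\mathcal L^k\|\le\sqrt{2\sigma}\,a$.*

*Proof.* Markov's inequality [16] states that a univariate polynomial of degree at most $q$, bounded in modulus by $e$ on an interval of length $\ell$, has derivative bounded in modulus by $2q^2e/\ell$ there.

Fix $\xi\in U_k(r/2)$, and let $v$ be the difference of the two gradients at $\xi$. Each coordinate of $\xi$ can move by $w/2$ within $Y_i$ in at least one direction. Choosing one such direction for each coordinate defines an orthant. For a unit vector $u$ in this orthant, the segment $\xi+[0,w/2]u$ lies in $U_k(r)$, so $|v^Tu|\le4q^2e/w$.

Write $v=v'-v''$, with $v'$ and $v''$ in the orthant and of disjoint supports. Each has norm at most $4q^2e/w$. Hence $\|v\|\le4\sqrt2q^2e/w=\sqrt{2\sigma}\,a$. ∎

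Let $s_k(\xi)$ be the least $s\ge0$ such that $-\nabla\mathcal L^k(\xi)^T(x-\xi)\le s\|x-\xi\|$ for all $x\in\mathcal Y$. By (4), $\Delta^k\le s_k^2/(2L)$. Thus (7) implies
$$s_k\ge\sqrt{2\sigma}\,G_k^\theta\quad\text{on }U_k(r).\tag{9}$$
The next lemma is the usual passage from a slope bound to an error bound; cf. [17].

**Lemma V.4.** *For every $\xi\in U_k(r/2)$, there is $z\in U_k(r)$ with $G_k(z)=0$ and*
$$\|z-\xi\|\le\min\{\operatorname{dist}(\xi,S_k),\ \varphi(G_k(\xi))\}.$$

*Proof.* Let $z$ be a zero of $G_k$ in $U_k(r)$ nearest to $\xi$, and let $\rho=\|z-\xi\|\le\operatorname{dist}(\xi,S_k)$. Fix $c\in(0,1)$. Let $x$ minimize $\varphi(G_k(x))+c\|x-\xi\|$ over the compact set $\mathcal Y\cap B_\rho(\xi)\subset U_k(r)$.

If $\|x-\xi\|<\rho$, then $G_k(x)>0$, and first-order optimality gives $\varphi'(G_k(x))s_k(x)\le c$. This contradicts (9). Hence $\|x-\xi\|=\rho$, and comparison with $\xi$ gives $c\rho\le\varphi(G_k(\xi))$. Let $c\to1$. ∎

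The following estimate replaces the bound $G_{k+1}\le G_k+2e$ used in [1].

**Lemma V.5.** *On $U_k(r/4)$, we have $G_{k+1}^\theta\le G_k^\theta+a_\theta$.*

*Proof.* Let $\xi\in U_k(r/4)$ and $g=G_k(\xi)$, and take $z$ from Lemma V.4. The segment $[\xi,z]$ lies in $U_k(r/2)\subset U_{k+1}(r)$. The point $z$ is a local minimizer of $\mathcal L^k$ on $\mathcal Y$, so $s_k(z)=0$. Lemma V.3 gives $s_{k+1}(z)\le\sqrt{2\sigma}\,a$, and (9) gives $G_{k+1}(z)\le a^{1/\theta}$.

Integrating the bound of Lemma V.3 along the segment yields
$$G_{k+1}(\xi)\le g+\sqrt{2\sigma}\,a\|\xi-z\|+G_{k+1}(z)\le g+\frac{a\,g^{1-\theta}}{1-\theta}+a^{1/\theta}.$$
For $\theta=1/2$, the right-hand side equals $(\sqrt g+a)^2$. Otherwise put $X=g^\theta+a_\theta$. Since $X\ge\max\{g^\theta,a\}$, the right-hand side is at most
$$\Big(g^\theta+\frac a{1-\theta}+a\Big)X^{1/\theta-1}=X^{1/\theta}.\qquad∎$$

Define $\bar G$ by $\varphi(\bar G)=w/8$. For $\theta=1/2$, this gives $\bar G=\sigma w^2/128$. Let
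$$W_k=\{\xi\in U_k(r/2):G_k(\xi)\le\bar G\}.$$

**Lemma V.6.** *Let $(S_k)$ be complete and $\xi\in W_k$.*

1. *We have $\xi\in U_k(r/8)\subset U_{k+1}(r/2)$.*
2. *The whole segment of a coordinate step from $\xi$ in direction $i$ lies in $W_k$, and the step lowers $G_k$ by at least $\Delta_i^k(\xi)$.*
3. *If $G_k(\xi)^\theta+a_\theta\le\bar G^\theta$, then $\xi\in W_{k+1}$.*

*Proof.* Part 1 follows from Lemma V.4. For part 2, as long as the segment stays in $U_k(r/2)$, (5) and (8) give $G_k\le G_k(\xi)$ along it. By part 1, that portion lies in $U_k(r/8)$. By continuity the segment never leaves $U_k(r/2)$, and (8) gives the stated decrease. Part 3 follows from part 1 and Lemma V.5. ∎

We can now sharpen (1). Part (a) below assumes confinement of the iterates, as [1] does. Part (b) dispenses with this assumption.

**Theorem V.7.** *Let Assumptions V.1 and V.2 hold with $\theta=1/2$ and $\sigma\le dL$, and run Algorithm 1.*

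*(a) If the $S_k$ are singletons and $\xi^k\in U_k(r/4)$ for all $k$, then*
$$\sqrt{\mathbb E\,G_k(\xi^k)}\le\Big(1-\frac1\kappa\Big)^{k/2}\sqrt{G_0(\xi^0)}+2\kappa a.\tag{10}$$
*In particular,*
$$\limsup_{k\to\infty}\mathbb E\,G_k(\xi^k)\le\frac{16q^4}{\sigma w^2}\Big(\frac{2edL}\sigma\Big)^2.$$

*(b) Suppose instead that $(S_k)$ is complete, $\xi^0\in W_0$, and $G_0(\xi^0)\le\bar G/4$. Let $\tau$ be the first $k$ with $\xi^k\notin W_k$. Then (10) holds with $G_k(\xi^k)\mathbf 1_{k\le\tau}$ in place of $G_k(\xi^k)$, and*
$$\mathbb P(\tau\le K)\le4K\exp\Big(-\frac{\sigma w^2}{182\,q^2\kappa e}\Big).$$

*Proof.* In case (a), put $\tau=\infty$. Both $\xi^k$ and $\xi^{k+1}$ then lie in the convex set $U_k(r/2)$, so (8) applies to the step. In case (b), Lemma V.6 applies for $k<\tau$.

Set $u_k=\sqrt{G_k(\xi^k)}$ for $k\le\tau$, and $v_k=\sqrt{G_k(\xi^{k+1})}$ for $k<\tau$. Set both to zero at later times. We claim that
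$$v_k\le u_k,\qquad \mathbb E[v_k^2\mid\xi^0,\dots,\xi^k]\le(1-1/\kappa)u_k^2,\qquad u_{k+1}\le v_k+a.\tag{11}$$
The first two relations follow from (7) and (8). In case (b), the third is Lemma V.5.

In case (a), we only know that $\xi=\xi^{k+1}$ lies in $U_{k+1}(r/4)\subset U_k(r/2)$. If $\xi\in U_k(r/4)$, Lemma V.5 applies. Otherwise, take $z$ from Lemma V.4. The proof of Lemma V.5 goes through for this $z$ if $z\in U_k(r/2)$. To cover the remaining position of $z$, we argue from time $k+1$ instead.

Take a zero $z'$ of $G_{k+1}$ with $\|z'-\xi\|\le\min\{r/4,\sqrt{2/\sigma}\,u_{k+1}\}$, by Lemma V.4. The segment $[\xi,z']$ lies in $U_k(3r/4)$, and $G_k(z')\ge0$. Hence
$$u_{k+1}^2\le v_k^2+P(\xi)-P(z'),\qquad P=\mathcal L^{k+1}-\mathcal L^k.$$
The bound of Lemma V.3 holds on the entire convex set $U_k(r)$ in this case. Indeed, the orthant segments of length $w/2$ at the center of $U_k(r)$ can be lengthened: for any unit $u$, the box $\mathcal Y$ contains a translate of $[0,w]u$ whose coordinate ranges contain the center, and this translate lies in $U_k(r)$. Thus $U_k(r)$ has minimal width at least $w$. Wilhelmsen's form of Markov's inequality [20] bounds the gradient of a degree-$q$ polynomial on a convex body by $4q^2$ times its maximum modulus divided by the minimal width. This gives $\|\nabla P\|\le4q^2e/w=\sqrt\sigma\,a$ on $U_k(r)$.

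If $z$ is at distance less than $r$ from $S_k$, it is a local minimizer of $\mathcal L^k$, and $z\in U_{k+1}(3r/4)$. The proof of Lemma V.5 then applies with this gradient bound. If $z$ is at distance exactly $r$, then $\|z-\xi\|=\operatorname{dist}(\xi,S_k)=r/2$, and we may replace $z$ by the point of $S_k$. This proves (11) in all cases.

By (11) and Minkowski's inequality,
$$\|u_{k+1}\|_{L^2}\le\sqrt{1-1/\kappa}\,\|u_k\|_{L^2}+a.$$
Since $1-\sqrt{1-1/\kappa}\ge1/(2\kappa)$, this proves (10).

For the exit probability, let $\gamma=1/(2\kappa a)$ and $C_k=\mathbb E\cosh(\gamma u_k)$. The function $t\mapsto\cosh(\gamma\sqrt t)$ is convex, so it lies below its chord on $[0,u_k^2]$. Also, $\cosh(x+x')\le\exp(x')\cosh x$ for $x'\ge0$. Hence (11) gives
$$C_{k+1}\le\exp\Big(\frac1{2\kappa}\Big)\Big[\Big(1-\frac1\kappa\Big)C_k+\frac1\kappa\Big].$$
If $C_k\le C$ with $C\ge2$, the bracket is at most $(1-1/(2\kappa))C$, so $C_{k+1}\le C$. Thus $C_k\le\max\{2,C_0\}$ for all $k$.

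By Lemma V.6, $\tau=k$ implies $u_k>\sqrt{\bar G}$. Therefore
$$\mathbb P(\tau=k)\le\frac{\max\{2,\cosh(\gamma\sqrt{\bar G}/2)\}}{\cosh(\gamma\sqrt{\bar G})}\le4\exp(-\gamma\sqrt{\bar G}/2).$$
Sum over $1\le k\le K$ and substitute the constants. ∎

Algorithm 1 thus stays near the solutions for a time exponential in $1/e$. Section VII shows that it need not stay forever.

We turn to Algorithm 2, for which we assume $\sigma\bar G^{2\theta-1}\le L$. For $\theta=1/2$ this reads $\sigma\le L$, and it can always be arranged by decreasing $\sigma$. It implies
$$\sqrt{2\bar G/L}\le2(1-\theta)\varphi(\bar G)\le w/8.$$

**Lemma V.8** (Shortening). *Let $(S_k)$ be complete. Consider a plan for $\mathcal L^k$ that starts at $x^0\in W_k$, and let $g=G_k(x^0)$. Then $M\le6m$. Each $z^l$ lies in $\mathcal Y$, within distance $r/8$ of a point of $W_k$ whose gap is at most $g$. Moreover,*
$$\mathbb E\sum_{l=1}^MG_k(z^l)\le12mg.$$

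*Proof.* We may assume $h>0$. By Lemma V.6 and (5), the plan stays in $W_k$, its gaps do not increase, and $\sum_t\alpha_t^2\le2g/L$. The Cauchy–Schwarz inequality and $m^2=nd$ give
$$dLh^2\le2g,\qquad h\sqrt d\le w/8.$$
In particular, the grids exist: for bounded $Y_i$, take $h_i=|Y_i|/\lceil|Y_i|/h\rceil$.

The difference of floors in (6) has mean $A_i^t-B_i^t$ and is at distance less than one from that mean. So $\hat x_i^t$ is an unbiased rounding of $x_i^t$ to an adjacent grid point, which lies in $Y_i$. Every entry of the list is therefore within $h\sqrt d\le r/8$ of some $x^t$.

The two floors are monotone in $t$. Together they change at most $(A_i^n-A_i^0)+B_i^n+2$ times. Summing over $i$ gives at most $2m+2d$ changes. With the $2d$ initial and final entries, $M\le2m+4d\le6m$.

Applying (8) one coordinate at a time shows that
$$\mathbb E\,G_k(x+\varepsilon)\le G_k(x)+\frac L2\,\mathbb E\|\varepsilon\|^2\tag{12}$$
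whenever $\varepsilon$ has independent centered coordinates and $x+\varepsilon$ ranges in a box contained in $U_k(r)$. Each rounded coordinate has variance at most $h^2/4$. Hence the $2d$ initial and final entries have expected gap at most $g+dLh^2/8\le2g$.

The other entries are selected by the event $\hat x^t\ne\hat x^{t-1}$, which biases the rounding. Let step $t$ have direction $i$ and value $\alpha$. The event depends only on $\omega_i$. Condition on a value of $\omega_i$ for which it occurs, and put $\beta=\hat x_i^t-x_i^{t-1}$.

The rounded coordinate has moved by at least $h_i$ in the direction of $\alpha$, from a point at distance less than $h_i$ from $x_i^{t-1}$. Thus $\alpha\beta>0$. Also $|\beta-\alpha|\le h$, so the segment from $x^{t-1}$ to $x^{t-1}+\beta\mathbf e_i$ lies in $U_k(r/4)$. By (5) and (8),
$$G_k(x^{t-1}+\beta\mathbf e_i)\le g-L\alpha\beta+\frac L2\beta^2\le g+\frac L2(\beta-\alpha)^2\le g+\frac{Lh^2}2.$$
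The other coordinates are still rounded independently and without bias. By (12), the conditional expectation of $G_k(\hat x^t)$ is at most
$$g+Lh^2/2+(d-1)Lh^2/8\le2g.$$
Summing over all entries gives $\mathbb E\sum_{l=1}^MG_k(z^l)\le2g\,\mathbb EM\le12mg$. ∎

**Theorem V.9.** *Let Assumptions V.1 and V.2 hold, let $(S_k)$ be complete, and let $\sigma\bar G^{2\theta-1}\le L$. Put*
$$\Gamma=\big(72\,d\sqrt{L/\sigma}\;a_\theta\big)^{2/(4\theta-1)},\qquad b=\big\lceil2\sqrt{L/\sigma}\;\Gamma^{1/2-\theta}\big\rceil.$$
*Suppose that $\xi^0\in W_0$ and $\max\{G_0(\xi^0),\Gamma\}\le\bar G/4$. Then every realization of Algorithm 2 changes at most one coordinate per period and satisfies $\xi^k\in U_k(r/4)$ for all $k$. For $(j+1)T\le k\le(j+2)T$,*
$$\mathbb E\,G_k(\xi^k)\le6\big(2^{-j}G_0(\xi^0)^\theta+\Gamma^\theta\big)^{1/\theta}+2\Gamma.$$
*Consequently, with $C_{q,\theta}$ depending only on $q$ and $\theta$,*
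$$\limsup_{k\to\infty}\mathbb E\,G_k(\xi^k)\le8\Gamma=C_{q,\theta}\Big(\frac{e^2d^2L}{\sigma^2w^2}\Big)^{1/(4\theta-1)}.\tag{13}$$

*Proof.* Since $\sigma\Gamma^{2\theta-1}\le L$, we have $b\le3\sqrt{L/\sigma}\,\Gamma^{1/2-\theta}$. The definition of $\Gamma$ then gives $Ta_\theta\le\Gamma^\theta/2$.

Let $g_j=G_{jT}(\bar x_j)$. We show by induction that $\bar x_j\in W_{jT}$ and $g_j\le\bar G/4$. Assume this for $j$. Then
$$g_j^\theta+2Ta_\theta\le2(\bar G/4)^\theta\le\bar G^\theta.$$
By Lemmas V.5 and V.6, every point of $W_{jT}$ with gap at most $g_j$ remains in $W_k$ for $jT\le k\le(j+2)T$.

Let $g'=G_{jT}(x^n)$. By (7), each planned step lowers the gap by at least $(g')^{2\theta}/\kappa$. Therefore
$$(g')^{2\theta}\le\frac{\kappa g_j}n=\frac{Lg_j}{\sigma b^2}\le\frac{g_j\Gamma^{2\theta-1}}4\le\frac{\max\{g_j,\Gamma\}^{2\theta}}4.$$
Applying Lemma V.5 over $T$ periods gives
$$g_{j+1}^\theta\le\tfrac12\max\{g_j,\Gamma\}^\theta+\tfrac12\Gamma^\theta.$$
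This completes the induction and shows that $g_j^\theta\le2^{-j}g_0^\theta+\Gamma^\theta$.

Since $D+M\le T$, each replay reaches $\bar x_{j+1}$, where the next one begins. Thus at most one coordinate changes per period. By Lemmas V.6 and V.8, each $z^l$ lies in $U_k(r/4)$ for $jT\le k\le(j+2)T$. On that interval, Lemma V.5 gives
$$G_k(z^l)\le\big(G_{jT}(z^l)^\theta+\Gamma^\theta\big)^{1/\theta}\le2G_{jT}(z^l)+2\Gamma.$$

Fix a time $k$ in the replay. The endpoints $z^0$ and $z^M$ satisfy $G_{jT}\le g_j$. Given the list, any other index is the one played at time $k$ with probability at most $1/(6m)$. The gaps are nonnegative, so Lemma V.8 gives $\mathbb E\,G_{jT}(\xi^k)\le g_j+2g_j$. Hence $\mathbb E\,G_k(\xi^k)\le6g_j+2\Gamma$. ∎

In the PL case, (13) is $O(e^2d^2L/(\sigma^2w^2))$, and $b=\lceil2\sqrt{L/\sigma}\rceil$ does not require knowledge of $e$. For every $\theta<3/4$ the error is still $o(e)$, although the PL inequality may fail.

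It remains to verify the assumptions for ACOPF. At a KKT triple $(y,\lambda,\nu)$ of (2), let $H$ be the Hessian in $y$ of $\phi+\lambda^TF$. Call the triple *regular* if it satisfies the following two standard conditions:

- The gradients of the active constraints are linearly independent.
- We have $u^THu>0$ for every $u\ne0$ with $Ju=0$ and $\nu_iu_i=0$ for all $i\in I$.

Strict complementarity is not required, so constraints may become active or inactive over time.

**Theorem V.10.** *Let $\pi\mapsto\xi^*(\pi)$ be a continuous family of regular KKT triples over a compact set $\Pi$. There are positive constants $\mu,\eta,r,\sigma,L,C,\delta_0$, with $\sigma\le L$, such that the following holds. If $\pi^k\in\Pi$ and $\|\pi^{k+1}-\pi^k\|\le\delta\le\delta_0$ for all $k$, then (3) satisfies Assumptions V.1 and V.2 with $\theta=1/2$, $S_k=\{\xi^*(\pi^k)\}$, and $e=C\delta$. Moreover, $\nabla^2\mathcal L^k\succeq\sigma I$ on $U_k(r)$, the family $(S_k)$ is complete, and $\mathcal L^{*,k}$ is the cost of the KKT point.*

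*Proof.* At a KKT triple, the Hessian of (3) in the direction $(u,\beta,\gamma)$ is
$$Q=u^THu+2\beta^TJu+\mu\|Ju\|^2+\mu\sum_{i\in I}(\nu_i^2u_i^2+y_i^2\gamma_i^2)+\eta\|Hu+J^T\beta-\gamma\|^2.$$

If a quadratic form is positive definite on the kernel of a positive semidefinite form, adding a large multiple of the latter makes it positive definite [18, Lemma 1.25]. This fact, regularity, and compactness give positive constants $\mu_0,c_1,c_2$, uniform over $\Pi$, such that
$$u^THu+\mu_0\Big(\|Ju\|^2+\sum_{i\in I}\nu_i^2u_i^2\Big)\ge c_1\|u\|^2,$$
$$\|J^T\beta-\gamma\|^2+\sum_{i\in I}y_i^2\gamma_i^2\ge c_2(\|\beta\|^2+\|\gamma\|^2).$$

Choose $\eta$ with $\eta\|H\|^2\le c_1/2$ over $\Pi$, and then choose $\mu\ge\max\{\mu_0+4/(\eta c_2),\eta/2\}$. The inequalities
$$\|Hu+J^T\beta-\gamma\|^2\ge\tfrac12\|J^T\beta-\gamma\|^2-\|Hu\|^2,\qquad 2\beta^TJu\ge-\frac{\eta c_2}4\|\beta\|^2-\frac4{\eta c_2}\|Ju\|^2$$
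yield
$$Q\ge\frac{c_1}2\|u\|^2+\frac{\eta c_2}4(\|\beta\|^2+\|\gamma\|^2).$$
By uniform continuity, there are $r,\sigma>0$ with $\nabla^2\mathcal L^k\succeq\sigma I$ on $U_k(r)$. Let $L\ge\sigma$ be a uniform bound on its diagonal entries there.

The gradient of (3) at $\xi^*=\xi^*(\pi^k)$ is $(\nu,0,0)$, so $\xi^*$ is stationary on the box. It is therefore the unique minimizer over $U_k(r)$, with value $\phi(y)$. Using the displacement $(\sigma/L)(\xi^*-\xi)$ in (4), followed by strong convexity, gives
$$L\Delta^k(\xi)\ge\sigma\Big[\nabla\mathcal L^k(\xi)^T(\xi-\xi^*)-\frac\sigma2\|\xi-\xi^*\|^2\Big]\ge\sigma G_k(\xi).$$
Finally, (3) is Lipschitz in $\pi$ on bounded sets, and $\xi^*(\cdot)$ is uniformly continuous. These two facts give Assumption V.2. ∎

## VI. Per-Iteration Complexity

Algorithm 2 takes $n/T=b/12$ planning steps per period, which is $O(\sqrt{L/\sigma})$ in the PL case. A cheaper planner is available when the negative curvature is mild.

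**Lemma VI.1.** *In Theorem V.9, let $\theta=1/2$, and suppose that $-(\sigma/8)I\preceq\nabla^2\mathcal L^k\preceq\Lambda I$ on $U_k(r)$, with $\Lambda\ge L$. Steps 1 and 2 can be replaced by $\lceil8\sqrt{\Lambda/\sigma}\rceil$ accelerated gradient iterations and $O(m)$ further operations, without changing the conclusions.*

*Proof.* Let $k=jT$, $x=\bar x_j$, and $g=G_k(x)$. On $\mathcal C=\mathcal Y\cap B_{r/8}(x)\subset U_k(r/4)$, the function
$$\Psi=G_k+\frac\sigma{16}\|\cdot-x\|^2$$
is convex and has a $2\Lambda$-Lipschitz gradient. Lemma V.4 gives $\min_{\mathcal C}\Psi\le g/8$. Hence a minimizer $x^\star$ satisfies $\|x^\star-x\|^2\le2g/\sigma$.

The accelerated method of [19, Algorithm 20, Corollary 4.23] keeps all its points in $\mathcal C$. For a convex function with an $L'$-Lipschitz gradient, its error after $K$ iterations is at most $2L'\|x^\star-x\|^2/K^2$. With the stated number of iterations, it returns $x'$ with $\Psi(x')\le g/4$. Thus $G_k(x')\le g/4$ and $\|x'-x\|^2\le4g/\sigma$. Also $G_k\le\Psi\le g$ on $[x,x']$, so this segment lies in $W_k$. Set $\bar x_{j+1}=x'$.

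Divide the segment into $b$ equal pieces. Traverse each piece by updating the $d$ coordinates in uniformly random order. This gives a list with $M=m$, whose entries lie within $r/8$ of the segment.

A uniformly chosen one of the $d+1$ states of a piece has the following distribution: draw $t$ uniformly from $[0,1]$, then update each coordinate independently with probability $t$. By (12), its expected gap is at most $g+L\|x'-x\|^2/(8b^2)\le2g$. The expected sum of the gaps is therefore at most $2b(d+1)g\le12mg$.

These are all the properties of Steps 1 and 2 used in the proof of Theorem V.9. ∎

We count comparisons, square roots, and random draws as one flop each.

**Theorem VI.2.** *In the setting of Theorem V.10, Algorithm 1 needs $O(p^2)$ flops per period. Algorithm 2 with the planner of Lemma VI.1 needs $O(p^2+p\log N)$. For small $\delta$ and $\xi^0$ near $\xi^*(\pi^0)$, the latter satisfies*
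$$\frac\sigma2\limsup_{k\to\infty}\mathbb E\|\xi^k-\xi^*(\pi^k)\|^2\le\limsup_{k\to\infty}\mathbb E\,G_k(\xi^k)\le8\Gamma=O(\delta^2).$$

*Proof.* Each bus contributes $O(1)$ variables and residuals to (3), and $d=\Theta(N)$. Each residual has $O(p)$ monomials in the variables of that bus and its neighbors. A partial derivative therefore costs $O(p^2)$ flops, and a gradient costs $O(Np)$.

The Hessian is positive semidefinite on $U_k(r)$, has diagonal entries at most $L$, and has $O(p^2)$ nonzeros per row. Hence we may take $\Lambda=O(p^2L)$, and a plan takes $O(pb)$ iterations.

The projection of $v$ onto $\mathcal C$ is $\operatorname{proj}_{\mathcal Y}(x+t(v-x))$, where $t\in[0,1]$ is the largest value that keeps this point in the ball. Sorting the breakpoints finds $t$ in $O(d\log d)$ flops. Dividing the total cost $O(pb(Np+N\log N))$ by $T=12db$ gives the stated count. The error bounds follow from Theorem V.9 and strong convexity. ∎

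The flop counts do not depend on $L/\sigma$. The constants in the error bound do depend on the instance.

## VII. Worst-Case Results

We now show that the bounds are attained, up to constants.

**Theorem VII.1.** *Let $d\ge2$, let $q\ge2$ be even, and put $\theta=1-1/q$. If $q=2$, let $L\ge\sigma$. If $q\ge4$, let $r$ be sufficiently small in terms of $q,L,\sigma$. For every sufficiently small $e$, there are convex polynomials of degree $q$ on $\mathcal Y=\mathbb R^d$, with unique minimizers, that satisfy Assumptions V.1 and V.2 and have the following property. Every random sequence $(\xi^k)$ that changes at most one coordinate per period obeys*
$$\limsup_{k\to\infty}\mathbb E\,G_k(\xi^k)\ge c_q\Big(\frac{e^2d^2L}{\sigma^2r^2}\Big)^{1/(4\theta-1)},$$
*where $c_q>0$ depends only on $q$, and $c_2=1/144$. On the instance with $q=2$, Algorithm 1 started at the initial minimizer has*
$$\mathbb E\,G_k(\xi^k)\ge\big(1-(1-1/\kappa)^k\big)^2\,\frac{\kappa^2e^2}{2\sigma r^2}.$$

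*Proof.* Let $u=(1,\dots,1)^T/\sqrt d$, $\zeta=u^T\xi$, and $V=\|\xi-\zeta u\|^2$. Our instances have the form
$$\mathcal L^k(\xi)=\frac L2V+\psi_k(\zeta).$$
They satisfy $\partial_i^2\mathcal L^k\le L$ wherever $\psi_k''\le L$, and $L\Delta^k=(L^2V+\psi_k'(\zeta)^2)/2$.

*A speed limit.* Let $s=\lfloor d/2\rfloor\ge d/3$. Between times $k$ and $k+s$, at least $d/2$ coordinates are unchanged. For each such coordinate,
$$\frac{(\zeta^{k+s}-\zeta^k)^2}d\le2\Big(\xi_i^k-\frac{\zeta^k}{\sqrt d}\Big)^2+2\Big(\xi_i^{k+s}-\frac{\zeta^{k+s}}{\sqrt d}\Big)^2.$$
Summing gives $(\zeta^{k+s}-\zeta^k)^2\le4(V^k+V^{k+s})$. Let $E=\limsup_k\mathbb E\,G_k(\xi^k)$, which we may assume finite. Since $G_k\ge LV/2$,
$$\limsup_{k\to\infty}|\mathbb E\zeta^{k+s}-\mathbb E\zeta^k|\le4\sqrt{E/L}.\tag{14}$$

*The case $q=2$.* Let $v=e/(\sigma r)\le r/4$ and
$$\psi_k(\zeta)=\frac\sigma2(\zeta-kv)^2-\frac{k\sigma v^2}2.$$
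Then (7) holds, and $\psi_{k+1}-\psi_k=-\sigma v(\zeta-kv)$ has modulus at most $e$ on $U_k(r)$. Since $E$ is finite, $\mathbb E\zeta^k-kv$ is eventually bounded. Hence (14) forces $sv\le4\sqrt{E/L}$, which is the claim.

For Algorithm 1, the lag $\ell_k=kv-\mathbb E\zeta^k$ satisfies $\ell_0=0$ and $\ell_{k+1}=(1-1/\kappa)\ell_k+v$. Solving this recursion and using $\mathbb E\,G_k(\xi^k)\ge\sigma\ell_k^2/2$ gives the last assertion.

*The case $q\ge4$.* Let $c=2^{q-2}(4\sigma)^{q/2}$ and $\psi_k(\zeta)=c\zeta^q/q-t_k\zeta$, with minimizer $\zeta_k^*$. For an integer $K\ge1$ to be chosen, define $\rho$ by
$$2c\rho^{q-1}=\frac{Kse}{2r}.$$
Let $t_k$ sweep back and forth between $\pm c\rho^{q-1}$ in increments of $e/(2r)$, so that each sweep takes $Ks$ periods. If $\rho\le r/8$, then Assumption V.2 holds, because $|\zeta_k^*|\le\rho$ and $|\zeta|\le2r$ on $U_k(r)$.

The elementary inequality $|x^{q-1}-y^{q-1}|\ge2^{2-q}|x-y|^{q-1}$ gives $|\psi_k'(\zeta)|\ge(4\sigma)^{q/2}|\zeta-\zeta_k^*|^{q-1}$. Put $\gamma=\psi_k-\min\psi_k$. Integration and the convexity bound $\gamma\le|\psi_k'|\,|\zeta-\zeta_k^*|$ give, respectively,
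$$\gamma\ge\frac{(4\sigma)^{q/2}}q|\zeta-\zeta_k^*|^q,\qquad(\psi_k')^2\ge4\sigma\gamma^{2\theta}.$$
Take $r$ so small that $c(q-1)(2r)^{q-2}\le L$ and $2\sigma(Lr^2/2)^{2\theta-1}\le L$. On $U_k(r)$ we then have $\psi_k''\le L$ and
$$L\Delta^k\ge2\sigma\big[(LV/2)^{2\theta}+\gamma^{2\theta}\big]\ge\sigma G_k^{2\theta}.$$
This is Assumption V.1.

If $E<(\sqrt\sigma\rho)^q/q$, Jensen's inequality gives $|\mathbb E\zeta^k-\zeta_k^*|<\rho/2$ for large $k$. Then $\mathbb E\zeta^k$ travels at least $\rho$ in each late sweep, and (14) gives $\rho/K\le4\sqrt{E/L}$. In either case,
$$E\ge\min\Big\{\frac{(\sqrt\sigma\rho)^q}q,\ \frac{L\rho^2}{16K^2}\Big\}.$$

Let $X=e^2d^2L/(\sigma^2r^2)$, and choose $K=\lceil\sqrt{L/\sigma}\,X^{-(q-2)/(6q-8)}\rceil$. For small $e$, the definition of $\rho$ gives $\sqrt\sigma\rho\asymp X^{1/(3q-4)}$, with constants depending only on $q$. In particular, $\rho\le r/8$ for small $e$. Both terms of the minimum are of order $X^{q/(3q-4)}=X^{1/(4\theta-1)}$. ∎

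Since $w=r$ on these instances, (13) is sharp in $e,d,L,\sigma$, and $r$ simultaneously.

The quadratic instance also explains the exit time in Theorem V.7. Almost surely, Algorithm 1 skips the first coordinate for arbitrarily long stretches, while the minimizer keeps moving. It therefore leaves every neighborhood of fixed radius with probability one.

## VIII. Conclusions

For time-varying polynomials under a local proximal PL inequality, the tracking error of randomized coordinate descent is quadratic in the drift. Among methods that change one coordinate per period, the optimal order is $e^2d^2L/\sigma^2$, and it is attainable without convexity and without assuming that the iterates stay near the solutions. The same method covers all KL exponents in $[1/2,1)$ and is optimal for those of the form $1-1/q$ with $q$ even. With an exact augmented Lagrangian, the PL results apply to regular ACOPF solutions across changes of the active set. We have not optimized the numerical constants or evaluated the methods on test feeders.
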